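# Near-Optimal LFT Reduction via Concave Minimization: A Local Algorithm with Global Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reduction of LFT (Linear Fractional Transformation) models with repeated scalar parameters. The order of a model is the size of its uncertainty block, and errors are measured by the $L_2$-gain bound obtained with constant symmetric scalings. Finding the least order is a rank-constrained LMI (Linear Matrix Inequality) problem. We associate with it a concave program whose local minima are all global. The Frank and Wolfe algorithm solves this program to any fixed accuracy with polynomially many LMI programs.

The solution yields a near-optimal reduced model. Suppose that the given model has scaled gain below $h$ for parameters of size $b\in(1,2]$. Let $0<\varepsilon\le h$, $0<\eta<1$ and $\kappa=\log(eh/\varepsilon)/\log b$. If some model of order $r$ has error below $(1-\eta)\varepsilon$ for parameters of unit size, the algorithm returns a model with error below $\varepsilon$ and order $O(r\kappa\eta^{-1}\log(3/\eta))$. A variant returns order at most $2r$ and error below $9\log(12\kappa)\,\varepsilon$. These factors involve none of the dimensions of the model. Unless P = NP, no polynomial-time algorithm improves the dependence on $\eta$ by more than the logarithmic factor, even when $\kappa$ is bounded.

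**Key words.** Linear Matrix Inequalities, LFT model reduction, concave minimization, matrix means, Frank and Wolfe algorithms.

## 1 Introduction

The cost of robust and gain-scheduled design grows quickly with the size of the uncertainty block in the LFT model of the plant. Making this block as small as an error tolerance permits is a rank minimization problem. Beck, Doyle and Glover [3] showed that the number of copies of the $j$-th parameter can be lowered from $n_j$ to $r_j$ exactly when two Lyapunov inequalities have block-diagonal solutions with

$$\begin{bmatrix}X_j&I\\ I&Y_j\end{bmatrix}\ge0,\qquad \operatorname{Rank}\begin{bmatrix}X_j&I\\ I&Y_j\end{bmatrix}\le n_j+r_j. \tag{1}$$

Versions for systems without parameters appear in [10, 11]. Ghane and Hassibi [8] have proved that optimal $H_\infty$ reduction is NP-hard already for scalar transfer functions.

For a system without parameters, the Gramians lie below all solutions of the Lyapunov inequalities, and the Hankel singular values bound the optimal error from both sides [9]. With several blocks there are in general no such least Gramians. The truncation bound of [3] then depends on a pair $(X,Y)$ that has to be chosen. It is commonly selected by minimizing $\operatorname{Tr}X$ and $\operatorname{Tr}Y$, or $\operatorname{Tr}XY$; see [17, 20] and the survey [14]. El Ghaoui, Oustry and AitRami [5] treat constraints such as (1) by successive linearization of $\operatorname{Tr}XY$. Fazel, Hindi and Boyd [6] use a log-determinant as a general surrogate for rank. In [2], Apkarian and Tuan formulate a wide class of control problems, LFT reduction among them, as concave minimization under LMI constraints. They apply the local algorithm of Frank and Wolfe (FW) [7] and then certify or improve its result by branch and bound. In their synthesis experiments the local result is nearly always close to the global one.

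A guarantee for the whole class cannot be expected, since it contains static output feedback, which is NP-hard [13]. We prove such a guarantee for LFT reduction. To our knowledge, no earlier method for general multi-parameter LFTs combines a polynomial number of LMI programs with a bound relative to the best reduced model. There are three main results.

- **Global convergence.** The concave functional $\log\det X+\log\det Y$, taken over the parameter blocks, has only global minima on the LMI set. If these blocks have total size $N$, the FW algorithm reaches and certifies accuracy $\zeta\le1$ with $O(f_0+N^2\zeta^{-1}\log^2(16N/\zeta))$ LMI programs. Here $f_0$ is the initial value. No bound on the variables is required.

- **Near-optimal models.** Under the margin assumption of the abstract, one run gives error below $\varepsilon$ with order $O(r\kappa\eta^{-1}\log(3/\eta))$. Here $r$ is the least order that achieves error below $(1-\eta)\varepsilon$, and it need not be known. The margin assumption and the factor $\kappa$ can be dropped if the returned model is only required to be accurate for parameters of size $1-\eta$. With the margin assumption we also bound the error at orders $2r$ and $r$.

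- **A nearly matching limit.** For rational $0<\eta\le1/24$, it is NP-hard to guarantee order at most $r/(8\eta)$, even when $\kappa$ is bounded.

All these results concern robustly stable models with repeated scalar blocks. Every error, including that of the best model, is measured with constant symmetric scalings. As in [2], the cost of our algorithms is counted in LMI programs; we do not analyze their bit complexity.

The tools are the parallel sum of Anderson and Duffin [1] and the matrix means of Kubo and Ando [12]. It is classical that a scaled norm bound survives geometric averaging of scalings; see [18] for the commuting case. Weber and Sra [19] use geodesic convexity to prove global convergence of linearization methods, with constants that depend on a smoothness bound and a diameter. Our main new step is Lemma 3.4, which brings an unknown low-rank solution close to any given feasible point without increasing its rank. It yields both the iteration count and the approximation bounds.

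Section 2 states the problem. Section 3 develops the geometry of the concave program, and Section 4 analyzes the FW algorithm. Reduced models are constructed in Section 5, and the lower bound is proved in Section 6.

For symmetric matrices, $U>V$ and $U\ge V$ refer to the positive definite and semidefinite orders. Logarithms are natural. For $U,V>0$ and $0\le t\le1$, the parallel sum and the weighted geometric mean are

$$U:V=(U^{-1}+V^{-1})^{-1},\qquad U\#_tV=U^{1/2}\big(U^{-1/2}VU^{-1/2}\big)^tU^{1/2}.$$

## 2 The reduction problem and its LMI characterization

A *model* is an LFT with real data

$$G=D+C\Delta(I-A\Delta)^{-1}B,\qquad \Delta=\operatorname{diag}(\delta_0I_{n_0},\delta_1I_{n_1},\dots,\delta_pI_{n_p}). \tag{2}$$

Block 0 carries the dynamics: $\delta_0$ is the delay in discrete time and $(1-s)/(1+s)$ in continuous time. The other $\delta_j$ are uncertain parameters, possibly time-varying. The *order* of $G$ is $N=n_1+\dots+n_p$, and we assume $N\ge1$. To count the states as well, one lists the frequency variable among $\delta_1,\dots,\delta_p$ and takes $n_0=0$.

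Let $\mathcal S$ be the set of positive definite matrices $S=\operatorname{diag}(S_0,\dots,S_p)$ with $S_j$ of size $n_j$, and write $S_\Delta=\operatorname{diag}(S_1,\dots,S_p)$. For a radius $\rho>0$ put

$$R_\rho=\operatorname{diag}(I_{n_0},\rho I_N),\qquad A_\rho=AR_\rho,\qquad C_\rho=CR_\rho .$$

The *scaled gain* $\gamma_\rho(G)$ is the infimum of the numbers $\gamma>0$ for which some $S\in\mathcal S$ satisfies

$$\begin{bmatrix}A_\rho&B\\ C_\rho&D\end{bmatrix}\begin{bmatrix}S&0\\0&I\end{bmatrix}\begin{bmatrix}A_\rho&B\\ C_\rho&D\end{bmatrix}^T<\begin{bmatrix}S&0\\0&\gamma^2I\end{bmatrix}. \tag{3}$$

This is the scaled Bounded Real Lemma used in [2], without skew-symmetric scalings. By the small gain theorem, (3) implies stability and gain below $\gamma$ whenever $\|\delta_0\|\le1$ and $\|\delta_j\|\le\rho$ for $j\ge1$. The bound is exact when the parameters range over all linear time-varying operators of that norm [15]. The scaled gain is nondecreasing in $\rho$.

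For a second model $\hat G$ in the same variables, $G-\hat G$ denotes the parallel interconnection. Its $j$-th block contains the copies of $\delta_j$ from both models. The optimal error at order $r$ is

$$E_r=\inf\{\gamma_1(G-\hat G):\ \hat G\text{ has order at most }r\}.$$

The infimum allows any size for block 0 and any distribution of the order among the parameters.

Let $\mathcal F(\rho,\varepsilon)$ be the set of $(X,Y)\in\mathcal S\times\mathcal S$ such that

$$\textbf{LMI}[1]:\quad A_\rho XA_\rho^T+BB^T<X, \tag{4}$$

$$\textbf{LMI}[2]:\quad A_\rho^TYA_\rho+\varepsilon^{-2}C_\rho^TC_\rho<Y, \tag{5}$$

$$\textbf{LMI}[3]:\quad \begin{bmatrix}X&I\\ I&Y\end{bmatrix}\ge0. \tag{6}$$

The following characterization is due to Beck, Doyle and Glover [3]. Appendix A proves it in the form used here.

**Theorem 2.1** *There is a model $\hat G$ with block sizes at most $r_0,\dots,r_p$ and $\gamma_\rho(G-\hat G)<\varepsilon$ if and only if some $(X,Y)\in\mathcal F(\rho,\varepsilon)$ satisfies $\operatorname{Rank}(X_j-Y_j^{-1})\le r_j$ for all $j$. Given such a pair, one LMI program yields $\hat G$.*

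We always write $P=Y^{-1}$, with the same convention for primed or indexed variables. By Schur complements, (4)–(6) are equivalent to

$$\begin{bmatrix}A&B\end{bmatrix}\begin{bmatrix}R_\rho^2X&0\\0&I\end{bmatrix}\begin{bmatrix}A&B\end{bmatrix}^T<X,\qquad
\begin{bmatrix}A\\ C\end{bmatrix}R_\rho^2P\begin{bmatrix}A\\ C\end{bmatrix}^T<\begin{bmatrix}P&0\\0&\varepsilon^2I\end{bmatrix},\qquad P\le X. \tag{7}$$

Thus $\mathcal F(\rho,\varepsilon)$ grows when $\rho$ decreases or $\varepsilon$ increases. Also, if $S$ satisfies (3) with $\gamma=h$, then

$$(S,S^{-1})\in\mathcal F(\rho,h). \tag{8}$$

The absence of a least Gramian is visible for $G=\delta_1+\delta_2$ and $\rho=1$, where (4) reads $1/X_1+1/X_2<1$. One block can be made smaller only at the expense of the other.

## 3 Matrix means, rank constraints and a concave program

For $(X,Y)\in\mathcal F(\rho,\varepsilon)$, let $\lambda_1\ge\dots\ge\lambda_N\ge1$ be the eigenvalues of $X_\Delta Y_\Delta$, and set $\lambda_i=1$ for $i>N$. Theorem 2.1 gives a model whose order is at most the number of $\lambda_i$ exceeding 1. We replace this count by a concave functional:

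$$\textbf{Pb}(\rho,\varepsilon):\qquad \text{minimize}\quad f(X,Y)=\log\det X_\Delta+\log\det Y_\Delta=\sum_i\log\lambda_i\quad\text{over }\mathcal F(\rho,\varepsilon).$$

Its infimum is denoted by $f^*\ge0$. A feasible point is *$\zeta$-optimal* if $f\le f^*+\zeta$.

### 3.1 Geodesic convexity

**Lemma 3.1 (Matrix means [1, 12])** *Let $U,U',V,V'>0$ satisfy $TUT^T<V$ and $TU'T^T<V'$. If $m$ is the sum, the parallel sum or a weighted geometric mean, then*

$$T\,m(U,U')\,T^T<m(V,V').$$

*The same holds with non-strict inequalities throughout.*

**Proof:** The case of the sum is immediate. The inequality $TUT^T<V$ is equivalent to $T^TV^{-1}T<U^{-1}$, since both say that $\|V^{-1/2}TU^{1/2}\|<1$. Adding the inequalities in the second form gives the claim for the parallel sum. For $0<t<1$, simultaneous diagonalization by congruence shows that

$$U\#_tU'=\frac{\sin\pi t}{\pi}\int_0^\infty\big((xU):U'\big)\,x^{t-2}\,dx,$$

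and the last case follows by integration. The non-strict case is identical. ■

**Proposition 3.2 (Interpolation)** *Let $(X,Y)\in\mathcal F(\rho,\varepsilon)$ and $(X',Y')\in\mathcal F(\rho',\varepsilon')$. For $0\le t\le1$, the pair $X_t=X\#_tX'$, $Y_t=Y\#_tY'$ belongs to $\mathcal F(\rho^{1-t}\rho'^{\,t},\varepsilon^{1-t}\varepsilon'^{\,t})$, and*

$$f(X_t,Y_t)=(1-t)f(X,Y)+tf(X',Y').$$

**Proof:** The geometric mean acts block by block and commutes with inversion. For positive scalars $a,a'$ it satisfies $(aU)\#_t(a'U')=a^{1-t}a'^{\,t}(U\#_tU')$. Feasibility therefore follows by applying Lemma 3.1 to the three inequalities in (7), with $T=I$ for the last. The formula for $f$ follows from $\det(U\#_tU')=(\det U)^{1-t}(\det U')^t$. ■

**Corollary 3.3** *Every local minimizer of $f$ on the closure of $\mathcal F(\rho,\varepsilon)$ is a global minimizer. The same is true of $\operatorname{Tr}X_\Delta Y_\Delta$.*

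**Proof:** By (6), $X$ and $Y$ remain positive definite on the closure. By continuity, the closure contains the curve $(X_t,Y_t)$ joining any two of its points. The functional $f$ is affine along this curve. The parameter blocks of $X_t$ and $Y_t$ have the forms $\sum_ie^{ta_i}x_ix_i^T$ and $\sum_ke^{tc_k}y_ky_k^T$. The trace of their product is $\sum_{i,k}e^{t(a_i+c_k)}(x_i^Ty_k)^2$, which is convex in $t$. In both cases, a smaller value at $t=1$ than at $t=0$ forces smaller values for all small $t>0$. ■

### 3.2 Comparison of two feasible points

Fix $\rho$. For $0\le w<\infty$ and $0<v\le\infty$ define

$$\mathcal C(w)=\{S\in\mathcal S:\ A_\rho SA_\rho^T+wBB^T<S\},$$

$$\mathcal O(v)=\{S\in\mathcal S:\ A_\rho^TS^{-1}A_\rho+v^{-1}C_\rho^TC_\rho<S^{-1}\}.$$

Feasibility means that $X\in\mathcal C(1)$, $P\in\mathcal O(\varepsilon^2)$ and $P\le X$. All these sets lie in $\mathcal C(0)=\mathcal O(\infty)$, and multiplication of $S$ by $c>0$ multiplies $w$ and $v$ by $c$. Addition of the defining inequalities gives

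$$\mathcal C(w)+\mathcal C(0)\subset\mathcal C(w),\qquad \mathcal O(v):\mathcal O(\infty)\subset\mathcal O(v). \tag{9}$$

For finite positive weights, the inequalities can be written as in (7), and Lemma 3.1 gives

$$\mathcal C(w):\mathcal C(w')\subset\mathcal C(w:w'),\qquad \mathcal O(v)+\mathcal O(v')\subset\mathcal O(v+v'). \tag{10}$$

A solution of low rank may have a few very large eigenvalues, and hence a large value of $f$. The next lemma removes this obstacle.

**Lemma 3.4 (Rank-preserving comparison)** *Let $(X,Y)\in\mathcal F(\rho,\varepsilon)$ and $(X^\circ,Y^\circ)\in\mathcal F(\rho,\varepsilon^\circ)$ have eigenvalues $\lambda_i$ and $\lambda_i^\circ$. Let $0<\theta<1$ and $\varepsilon'=\varepsilon^\circ+\theta\varepsilon$. There is a pair $(X',Y')\in\mathcal F(\rho,\varepsilon')$ whose eigenvalues satisfy*

$$\lambda_i'\le\min\{\lambda_i^\circ,\ 1+\lambda_i/\theta^2\}\qquad\text{for all }i. \tag{11}$$

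*If $\varepsilon'=\varepsilon$, this pair also satisfies $X'\le(2/\theta)X$ and $Y'\le(2/\theta)Y$.*

**Proof:** Put $a^\circ=\varepsilon'/\varepsilon^\circ$, $a=\theta\varepsilon'/\varepsilon$ and $c=\varepsilon'/(\theta\varepsilon)$. Then

$$a^\circ:c=1,\qquad a^\circ(\varepsilon^\circ)^2+a\varepsilon^2=\varepsilon'^2,\qquad c/a=\theta^{-2}.$$

Define

$$X'=(a^\circ X^\circ+aP):(cX),\qquad P'=(a^\circ P^\circ+aP):(cX). \tag{12}$$

By (9), $a^\circ X^\circ+aP\in\mathcal C(a^\circ)$, so (10) gives $X'\in\mathcal C(1)$. By (10), $a^\circ P^\circ+aP\in\mathcal O(\varepsilon'^2)$, so (9) gives $P'\in\mathcal O(\varepsilon'^2)$. The two matrices in (12) are the images of $X^\circ\ge P^\circ$ under the same increasing map. Hence $X'\ge P'$, and the new pair is feasible.

For $U\ge V>0$, the eigenvalues of $V^{-1}U$ are the min-max values of the quotient $x^TUx/x^TVx$, which is at least 1. They cannot increase when the same positive matrix is added to $U$ and $V$. They are unchanged by a common positive factor, and by the replacement of $(U,V)$ with $(V^{-1},U^{-1})$. The passage from $(X^\circ,P^\circ)$ to $(X',P')$ is a composition of such operations, so $\lambda_i'\le\lambda_i^\circ$.

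Next, (12) gives

$$X'\le cX,\qquad Y'\le a^{-1}Y+c^{-1}X^{-1}.$$

The product of the right-hand sides is $\theta^{-2}XY+I$, and the min-max principle yields the second bound in (11). If $\varepsilon'=\varepsilon$, then $c=a^{-1}=1/\theta$. The last assertion follows from $X^{-1}\le Y$. ■

## 4 Global convergence of the Frank and Wolfe algorithm

In this section $\rho$ and $\varepsilon$ are fixed, and $\mathcal F=\mathcal F(\rho,\varepsilon)$ is nonempty. Given an accuracy $0<\zeta\le1$, put

$$K=4N\log(16N/\zeta),\qquad \tau=\frac{\zeta^2}{64K^2}.$$

### 4.1 A certificate of global optimality

The linearized increment of $f$ at $(X,Y)\in\mathcal F$ is

$$\ell(X',Y')=\operatorname{Tr}\big(X_\Delta^{-1}X'_\Delta+Y_\Delta^{-1}Y'_\Delta\big)-2N.$$

By concavity, $f(X',Y')\le f(X,Y)+\ell(X',Y')$. The *FW gap* at $(X,Y)$ is $g=-\inf_{\mathcal F}\ell\in[0,2N]$. It controls the distance to the global optimum, with constants that do not depend on the data of the model.

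**Lemma 4.1 (Gap inequality)** *If $d=f(X,Y)-f^*-\zeta/2$ is positive, then*

$$g\ge\frac{d^2}{4(d+K)^2}.$$

**Proof:** Let $\theta=\zeta/(8N)$. Take a $\zeta/8$-optimal pair and multiply its matrix $P$ by $(1-\theta)^2$. The result lies in $\mathcal F(\rho,(1-\theta)\varepsilon)$, and its value is at most

$$f^*+\zeta/8-2N\log(1-\theta)\le f^*+\zeta/2.$$

Apply Lemma 3.4 to $(X,Y)$ and this pair. We obtain $(X',Y')\in\mathcal F$ with

$$X'\le(2/\theta)X,\qquad Y'\le(2/\theta)Y,\qquad d':=f(X,Y)-f(X',Y')\ge d.$$

Let $l_1,\dots,l_{2N}$ be the logarithms of the eigenvalues of $X_\Delta^{-1}X'_\Delta$ and $Y_\Delta^{-1}Y'_\Delta$. Their sum is $-d'$, and each is at most $\log(2/\theta)=K/(4N)$. Therefore $\sum_i|l_i|\le d'+K$.

Set $t=d'/(2(d'+K)^2)$. Then $t\le1/(2K)<1$ and $tl_i\le1$ for all $i$. The pair $(X_t,Y_t)$ of Proposition 3.2 lies in $\mathcal F$. Since $e^x-1\le x+x^2$ for $x\le1$,

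$$-g\le\ell(X_t,Y_t)=\sum_i(e^{tl_i}-1)\le-td'+t^2(d'+K)^2=-\frac{d'^2}{4(d'+K)^2}.$$

The claim follows because $d'\ge d$. ■

### 4.2 Implementation and iteration count

As in [2], concavity allows a full step without line search.

**Step 0.** (*Initialization*) Choose $(X,Y)\in\mathcal F$ and call its value $f_0$. If $S$ satisfies (3) with $\gamma=h$, then (8) allows the choice

$$X=S,\qquad Y=\max\{1,h^2/\varepsilon^2\}\,S^{-1},\qquad f_0=2N\max\{0,\log(h/\varepsilon)\}. \tag{13}$$

**Step 1.** (*FW step*) Minimize $\ell$ subject to (4)–(6) to accuracy $\tau/2$. This gives $(X^+,Y^+)\in\mathcal F$ with $\ell(X^+,Y^+)\le-g+\tau/2$.

**Step 2.** (*Stopping test*) If $\ell(X^+,Y^+)\ge-\tau/2$, return $(X,Y)$. Otherwise replace $(X,Y)$ by $(X^+,Y^+)$ and go to Step 1.

**Theorem 4.2** *From any feasible initial point, the algorithm returns a $\zeta$-optimal solution of $\mathbf{Pb}(\rho,\varepsilon)$ after at most*

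$$32f_0+192K^2/\zeta+2$$

*executions of Step 1.*

**Proof:** At termination $g\le\tau$. If $d\ge\zeta/2$, Lemma 4.1 and $\zeta/2<K$ would give $g>\tau$. Hence the returned point is $\zeta$-optimal.

Each non-terminal step decreases $f$ by at least $\max\{\tau/2,\ g-\tau/2\}\ge g/2$. We count these steps according to the value of $d$ at which they start.

- If $d\ge K$, the decrease is at least $1/32$. Since $f\ge0$, there are at most $32f_0$ such steps.
- If $\zeta/2\le d<K$, the decrease is at least $d^2/(32K^2)$. Between two consecutive steps of this kind, $1/d$ increases by at least $1/(32K^2)$. There are at most $1+64K^2/\zeta$ of them.
- If $d<\zeta/2$, then $f-f^*<\zeta$. At most $2\zeta/\tau=128K^2/\zeta$ non-terminal steps remain.

Adding the terminal step gives the bound. ■

## 5 Near-optimal reduced models

We now compare the solution of the concave program with the best reduced model. Except where stated otherwise, we make the following margin assumption on $G$ and on the target error $\varepsilon$:

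$$\gamma_b(G)<h,\qquad 1<b\le2,\qquad 0<\varepsilon\le h,\qquad \kappa:=\frac{\log(eh/\varepsilon)}{\log b}. \tag{14}$$

Note that $\kappa>1$. Because (3) is strict, a suitable $b$ exists whenever $\gamma_1(G)<h$. All models below are obtained from Theorem 2.1, so none has a larger block 0 than $G$.

### 5.1 Eigenvalues at the optimum

**Theorem 5.1** *Assume (14). Let $\bar\varepsilon\ge\varepsilon$, $\theta>0$, $u\ge0$ and $\rho=\exp(u/\kappa)$. Let $(X,Y)$ be $\zeta$-optimal for $\mathbf{Pb}(\rho,\bar\varepsilon)$. For every $r$ with $E_r<(1-\theta-u)\bar\varepsilon$,*

$$\sum_{i>r}\log\lambda_i\le\sum_{i\le r}\log\big(\theta^{-2}+\lambda_i^{-1}\big)+\zeta. \tag{15}$$

*For $u=0$ and $\rho=1$, this holds at every level $\bar\varepsilon>0$ without assumption (14).*

**Proof:** By Theorem 2.1, some pair in $\mathcal F(1,(1-\theta-u)\bar\varepsilon)$ has $\lambda_i^\circ=1$ for $i>r$. Since $\rho\ge1$, we have $(X,Y)\in\mathcal F(1,\bar\varepsilon)$. Lemma 3.4 gives $(X',Y')\in\mathcal F(1,(1-u)\bar\varepsilon)$ with

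$$f(X',Y')\le\sum_{i\le r}\log(1+\lambda_i/\theta^2). \tag{16}$$

We claim that $f^*\le f(X',Y')$. This is clear if $u=0$. Otherwise take $(S,S^{-1})\in\mathcal F(b,h)$ from (8); its value is zero. Put $t=u/\log(eh/\varepsilon)\in(0,1)$. Then $b^t=\rho$, and

$$(1-t)\log(1-u)+t\log(h/\bar\varepsilon)\le-u+t\big(u+\log(h/\varepsilon)\big)\le0.$$

This says that $((1-u)\bar\varepsilon)^{1-t}h^t\le\bar\varepsilon$. By Proposition 3.2, the pair $(X'\#_tS,\ Y'\#_tS^{-1})$ lies in $\mathcal F(\rho,\bar\varepsilon)$. Its value is $(1-t)f(X',Y')$, which proves the claim.

Thus $\sum_i\log\lambda_i\le f(X',Y')+\zeta$. Insert (16) and subtract $\sum_{i\le r}\log\lambda_i$. ■

The right-hand side of (15) is at most $r\log(1+\theta^{-2})+\zeta$, whatever the size of the model. Most eigenvalues must therefore be close to 1.

### 5.2 Rounding to an exact rank constraint

The first lemma turns eigenvalues close to 1 into exact ones by giving up a little radius. The second moves bounded eigenvalues close to 1. Neither uses (14).

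**Lemma 5.2 (Rounding)** *Let $(X,Y)\in\mathcal F(\rho,\bar\varepsilon)$ and $0<\rho'<\rho$. If $\lambda_{k+1}\le(\rho/\rho')^2$, one can construct $\hat G$ of order at most $k$ with $\gamma_{\rho'}(G-\hat G)<\bar\varepsilon$.*

**Proof:** For $j\ge1$, write $P_j=T_jT_j^T$ and $X_j=T_j\operatorname{diag}(\lambda_{ji})T_j^T$. Set

$$\tilde P_j=T_j\operatorname{diag}\big(\min\{\lambda_{ji},(\rho/\rho')^2\}\big)T_j^T,\qquad \tilde P_0=P_0.$$

Then $P\le\tilde P\le X$ and $R_{\rho'}^2\tilde P\le R_\rho^2P$. By (7), $(X,\tilde P^{-1})\in\mathcal F(\rho',\bar\varepsilon)$. The rank of $X_\Delta-\tilde P_\Delta$ is at most $k$, and Theorem 2.1 applies. ■

**Lemma 5.3 (Doubling)** *Let $(X,Y)\in\mathcal F(\rho,\bar\varepsilon)$ with $1<\rho\le e$. If $\lambda_{k+1}\le\Lambda$, where $\Lambda>1$, one can construct $\hat G$ of order at most $k$ with*

$$\gamma_1(G-\hat G)<\bar\varepsilon\sqrt\Lambda\,\log(3/\log\rho).$$

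**Proof:** We use a rescaled arithmetic-harmonic mean iteration,

$$X^+=X+P,\qquad P^+=4\,(X:P).$$

By (9), $X^+\in\mathcal C(1)$ and $P^+\in\mathcal O(4\bar\varepsilon^2)$. Simultaneous diagonalization shows that, in every block, each eigenvalue $\lambda$ becomes $(1+\lambda)^2/(4\lambda)\ge1$. The new pair is therefore feasible at level $2\bar\varepsilon$. The eigenvalue map is increasing on $[1,\infty)$ and sends $\coth^2x$ to $\coth^22x$.

Let $\mu=\sqrt\Lambda\log(3/\log\rho)>1$, and let $m$ be the power of two with $\mu/2<m\le\mu$. After $\log_2m$ iterations, the level is $m\bar\varepsilon\le\mu\bar\varepsilon$ and

$$\sqrt{\lambda_{k+1}}\le\coth\big(m\operatorname{arcoth}\sqrt\Lambda\big)\le\coth\big(m/\sqrt\Lambda\big).$$

Since $(\rho+1)/(\rho-1)\le3/\log\rho$, we have $m/\sqrt\Lambda>\operatorname{arcoth}\rho$. Hence $\lambda_{k+1}<\rho^2$, and Lemma 5.2 applies with $\rho'=1$. ■

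### 5.3 Reduction with a prescribed error

**Theorem 5.4** *Let $0<\eta<1$, and let $r$ be the least order with $E_r<(1-\eta)\varepsilon$. The following models can be computed without knowing $r$.*

*(i) Under (14), $O(N^2\kappa\eta^{-1}\log^2(16N\kappa/\eta))$ LMI programs give $\hat G$ with*

$$\gamma_1(G-\hat G)<\varepsilon,\qquad \operatorname{order}\hat G\le r+\left\lceil\frac{2r\kappa}{\eta}\log\frac3\eta\right\rceil.$$

*(ii) Assume only $\gamma_1(G)<h$ and $0<\varepsilon\le h$. Then $O(N\log(h/\varepsilon)+N^2\eta^{-1}\log^2(16N/\eta))$ LMI programs give $\hat G$ with*

$$\gamma_{1-\eta}(G-\hat G)<\varepsilon,\qquad \operatorname{order}\hat G\le r+\left\lceil\frac r\eta\log\frac2\eta\right\rceil.$$

**Proof:** (i) Take $\zeta=\eta/\kappa$ and $\rho=\exp(\zeta/2)\le b$. Solve $\mathbf{Pb}(\rho,\varepsilon)$ to accuracy $\zeta$, starting from (13). Let $k$ be the number of eigenvalues above $\rho^2=e^\zeta$. Lemma 5.2 with $\rho'=1$ gives a model of order at most $k$ with the required error. If $k>r$, Theorem 5.1 with $\theta=u=\eta/2$ gives

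$$(k-r)\zeta<r\log(1+4/\eta^2)+\zeta\le2r\log(3/\eta)+\zeta.$$

The order bound follows because $k-r$ is an integer.

(ii) Solve $\mathbf{Pb}(1,\varepsilon)$ to accuracy $\zeta=\eta$. Let $k$ be the number of eigenvalues above $(1-\eta)^{-2}$, and use Lemma 5.2 with $\rho'=1-\eta$. If $k>r$, Theorem 5.1 with $\theta=\eta$ and $u=0$ gives

$$2\eta(k-r)<r\log(1+\eta^{-2})+\eta\le2r\log(2/\eta)+\eta.$$

In both cases the number of LMI programs follows from Theorem 4.2 and (13). ■

### 5.4 Reduction with a prescribed order

**Theorem 5.5** *Assume (14) and let $r\ge1$. For each of the two alternatives below, $O(N\kappa+N^2\log^2(16N))$ LMI programs either certify that $E_r\ge\varepsilon$ or give a model $\hat G$ such that*

*(i) $\hat G$ has order at most $2r$ and $\gamma_1(G-\hat G)<9\log(12\kappa)\,\varepsilon$;*

*(ii) $\hat G$ has order at most $r$ and $\gamma_1(G-\hat G)<11(r+1)^{3/2}\log\big(6(r+1)\kappa\big)\,\varepsilon$.*

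**Proof:** We solve $\mathbf{Pb}(\rho,\bar\varepsilon)$ with $\rho=\exp(u/\kappa)$ and $\zeta=1$. The parameters are chosen so that $(1-\theta-u)\bar\varepsilon=\varepsilon$.

(i) Take $\theta=1/2$, $u=1/4$ and $\bar\varepsilon=4\varepsilon$. If $E_r<\varepsilon$, then (15) gives

$$(r+1)\log\lambda_{2r+1}\le r\log5+1,$$

so $\lambda_{2r+1}\le5$. If the computed pair fails this test, we conclude that $E_r\ge\varepsilon$. Otherwise Lemma 5.3 gives error below $4\sqrt5\log(12\kappa)\,\varepsilon$.

(ii) Take $\theta=r/(r+1)$, $u=1/(2r+2)$ and $\bar\varepsilon=2(r+1)\varepsilon$. If $E_r<\varepsilon$, then (15) gives

$$\log\lambda_{r+1}\le r\log\big(\theta^{-2}(1+1/\lambda_{r+1})\big)+1\le3+r/\lambda_{r+1}.$$

Hence $\lambda_{r+1}\le\max\{r,e^4\}\le28(r+1)$. We test this inequality and apply Lemma 5.3 as before, noting that $2\sqrt{28}<11$.

The count again follows from Theorem 4.2 and (13). ■

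If $E_r$ is unknown, start with $\varepsilon=h$ and halve it repeatedly. At the first failure, the last accepted level is at most $2E_r$. The last model is then within twice the stated factor of the optimum, with $\kappa$ evaluated at that level.

## 6 Limits of polynomial-time reduction

The factor $1/\eta$ in Theorem 5.4 belongs to the problem itself. We use the following result of Dinur, Guruswami, Khot and Regev [4]. For each integer $q\ge3$ and each constant $1\le c<q-1$, it is NP-hard to find a vertex cover of a $q$-uniform hypergraph whose size is within a factor $c$ of the minimum.

**Theorem 6.1** *Fix a rational $0<\eta\le1/24$. Consider rational inputs $(G,\varepsilon)$ with $\gamma_2(G)<3\varepsilon$, and let $r$ be the least order with $E_r<(1-\eta)\varepsilon$. Unless P = NP, no polynomial-time algorithm always returns a model $\hat G$ with*

$$\gamma_{1-\eta}(G-\hat G)<\varepsilon,\qquad \operatorname{order}\hat G\le\frac r{8\eta}.$$

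Since $\gamma_{1-\eta}\le\gamma_1$, this applies to both parts of Theorem 5.4. In part (i) one may take $b=2$ and $h=3\varepsilon$, so that $\kappa<4$.

**Proof:** Let $q=\lfloor1/(4\eta)\rfloor\ge6$ and $\varepsilon=(1-\eta)q$. Consider a $q$-uniform hypergraph with vertices $1,\dots,p$, edges $J_1,\dots,J_m$ and incidence matrix $H\in\{0,1\}^{m\times p}$. We assign one frequency to each edge. With $\nu=1/(8mq)$, define

$$\phi_a(s)=\frac{2\nu s}{s^2+2\nu s+a^2},\qquad \Phi=\operatorname{diag}(\phi_1,\dots,\phi_m),\qquad G=\Phi H\operatorname{diag}(\delta_1,\dots,\delta_p)H^T\Phi.$$

Realizing the two filter banks in the variable $\delta_0$ gives a rational model (2) of polynomial size, with $n_j=1$ for $j\ge1$.

We have $\phi_a(\mathrm ja)=1$ and $|\phi_a(\mathrm j\omega)|^2\le\min\{1,4\nu^2/(\omega-a)^2\}$ for $\omega\ge0$. At most one index $a$ satisfies $|\omega-a|<1/2$. Therefore

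$$\sum_a|\phi_a(\mathrm j\omega)|^2\le1+16m\nu^2\le1+\frac1{2q}.$$

Let $H_Q$ consist of the columns of $H$ indexed by a set $Q$ of vertices. The Frobenius norm gives

$$\|\Phi H_Q\|_\infty^2\le\Big(1+\frac1{2q}\Big)\max_a|Q\cap J_a|. \tag{17}$$

We also need a bound for any cascade $U(s)\Delta'V(s)$, where $\Delta'$ is a parameter block and $U,V$ have stable realizations. For every invertible $T$ with the block structure of $\Delta'$,

$$\gamma_\rho(U\Delta'V)\le\rho\,\|UT\|_\infty\|T^{-1}V\|_\infty. \tag{18}$$

Indeed, take $S_\Delta=cTT^T$ with $c>\|T^{-1}V\|_\infty^2$, and take $\gamma^2>\rho^2c\|UT\|_\infty^2$. Then $VV^*<S_\Delta$ and $\rho^2US_\Delta U^*<\gamma^2I$ at every frequency. The Bounded Real Lemma supplies the remaining block $S_0$ in (3). In particular, (17) and (18) give $\gamma_2(G)\le2q+1<3\varepsilon$.

*A cover gives a reduced model.* Take a minimum vertex cover, of size $r^*$, and let $Q$ be its complement. Obtain $\hat G$ from $G$ by deleting the parameters in $Q$. The error $G-\hat G$ is a cascade in which each retained parameter occurs twice, with equal inputs and opposite outputs. On these blocks choose

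$$T_j=\begin{bmatrix}\xi^{-1}&\xi\\ \xi^{-1}&0\end{bmatrix},\qquad\text{so that}\qquad \begin{bmatrix}1&-1\end{bmatrix}T_j=\begin{bmatrix}0&\xi\end{bmatrix},\quad T_j^{-1}\begin{bmatrix}1\\1\end{bmatrix}=\begin{bmatrix}\xi\\0\end{bmatrix}.$$

Take $T_j=1$ for $j\in Q$ and let $\xi\to0$. Every edge has at most $q-1$ vertices in $Q$, so (17) and (18) give

$$E_{r^*}\le(q-1)\Big(1+\frac1{2q}\Big)<q-\frac12\le q-2\eta q<(1-\eta)\varepsilon.$$

Thus $r\le r^*$.

*A reduced model gives a cover.* Suppose that $\hat G$ contains no parameter from some edge $J_a$. Evaluate both models at $s=\mathrm ja$, with all parameters of $J_a$ equal to $1-\eta$ and then all equal to $-(1-\eta)$, the others being zero. The two values of $\hat G$ coincide, while the $(a,a)$ entry of $G$ takes the values $\pm(1-\eta)q=\pm\varepsilon$. Hence $\gamma_{1-\eta}(G-\hat G)\ge\varepsilon$.

The parameters occurring in the output of the supposed algorithm therefore form a vertex cover. Its size is at most $r^*/(8\eta)\le(q-2)r^*$. By [4], this implies P = NP. ■

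## 7 Concluding remarks

For LFT reduction with symmetric scalings, the concave minimization approach needs no branching. Geometric means make the local search global, and the comparison (12) relates its solution to the best low-order model. For bounded $\kappa$, the resulting trade-off between order and error cannot be improved in polynomial time by more than a factor $O(\log(3/\eta))$, unless P = NP.

Several questions remain open.

- We do not know whether the dependence on $\kappa$ is necessary when the two models are compared on the same parameter set, nor whether the factor $r^{3/2}$ in Theorem 5.5 can be removed.
- The skew-symmetric scalings of [2] reduce conservatism for repeated real parameters. They do not fit the ordered pair $P\le X$ on which our proofs rely.
- In output-feedback synthesis, the LMIs hold only on null spaces determined by the sensors and actuators, and the proof of (10) no longer applies. It would be useful to identify classes of plants for which these rules survive.

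## A Proof of Theorem 2.1

Parrott's theorem [16] concerns a $2\times2$ block matrix whose $(2,2)$ block is free. It states that this block can be chosen to make the norm less than 1 exactly when the first block row and the first block column both have norm less than 1.

Let $U,V>0$. Factor $V=LL^T$ with $L$ block lower triangular, and $U=WW^T$ with $W$ block upper triangular. Apply the theorem to $L^{-1}TW$. It follows that the $(2,2)$ block of $T$ can be chosen with $TUT^T<V$ if and only if

$$T_{1\bullet}UT_{1\bullet}^T<V_{11},\qquad T_{\bullet1}^TV^{-1}T_{\bullet1}<(U^{-1})_{11}, \tag{19}$$

where $T_{1\bullet}$ and $T_{\bullet1}$ are the first block row and column.

For $G-\hat G$, inequality (3) at level $\varepsilon$ reads $TUT^T<V$ with

$$T=\left[\begin{array}{c|cc}A_\rho&0&B\\ \hline 0&\hat A_\rho&\hat B\\ C_\rho&-\hat C_\rho&D-\hat D\end{array}\right],\qquad U=\begin{bmatrix}\mathbf S&0\\0&I\end{bmatrix},\qquad V=\begin{bmatrix}\mathbf S&0\\0&\varepsilon^2I\end{bmatrix}.$$

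The scaling has the form

$$\mathbf S=\begin{bmatrix}X&Z\\ Z^T&\hat X\end{bmatrix}>0,$$

where $X$, $Z$ and $\hat X$ are block diagonal with respect to $j=0,\dots,p$. The reduced model fills exactly the free block of $T$. With

$$Y=(\mathbf S^{-1})_{11}=(X-Z\hat X^{-1}Z^T)^{-1},$$

the conditions (19) are (4) and (5).

If $\hat G$ exists, then $X_j-Y_j^{-1}=Z_j\hat X_j^{-1}Z_j^T$ is positive semidefinite and has rank at most $r_j$. Conversely, given a feasible pair with these rank bounds, factor $X_j-Y_j^{-1}=Z_jZ_j^T$ with $Z_j$ of full column rank, and take $\hat X=I$. Then $\mathbf S>0$ and (19) holds, so the free block can be completed. For this fixed $\mathbf S$, a Schur complement turns $TUT^T<V$ into an LMI in the data of $\hat G$. ■
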